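\documentclass{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\essinf}{\operatornamewithlimits{ess\,inf}}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\dd}{\,\text{d}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{defi}{Definition}

\begin{document}
\title{SMML Meets the Ideal Point: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strict Minimum Message Length (SMML) estimates a parameter by optimising a two-part code for the data. Brand proved that in every regular estimation problem the set of SMML estimates contains an Ideal Point estimate, and deduced that SMML is not consistent for the Neyman-Scott problem under a scale-free prior. We give a short proof of his theorem in its full generality. Optimality enters through a single consequence of $\log t\le t-1$, and the central step is a comparison of two suprema. We also derive the Neyman-Scott result directly from the fact that a convex set contains its centroid. This second argument needs no regularity conditions and no limits, and it also covers the prior used by Dowe and Wallace.
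\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} estimator is \emph{consistent} if its estimates approach the true parameter value as data accumulate. A classical test of this property is the following problem \cite{NS}, in which new unknowns keep arriving together with the data.

\begin{defi}
In the \emph{Neyman-Scott problem} one observes independent normal variables $x_{nj}$, for $1\le n\le N$ and $1\le j\le J$, where $J\ge2$ and $x_{nj}$ has mean $\mu_n$ and variance $\sigma^2$. The unknowns $\sigma$ and $\mu=(\mu_1,\ldots,\mu_N)$ are to be estimated together.
\end{defi}

The data are summarised by the sufficient statistic $(s,m)$, where
\[
m_n\defeq\frac1J\sum_j x_{nj},\qquad
s^2\defeq\frac1{NJ}\sum_{n,j}(x_{nj}-m_n)^2.
\]
The unique Maximum Likelihood (ML) estimate of $(\sigma,\mu)$ is $(s,m)$. It is inconsistent: if $N\to\infty$ with $J$ fixed, the strong law of large numbers gives $s^2\to\frac{J-1}{J}\sigma^2$.

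Strict Minimum Message Length (SMML) \cite{WB,Wallace} was expected to do better. It is NP-hard to compute in general \cite{FW}, but two of its approximations are consistent for this problem under the \emph{Wallace prior}, $1/\sigma$ \cite{DW,Wallace}. Brand \cite{Brand}, however, showed that under the \emph{scale-free prior}, $1/\sigma^{N+1}$, the ML estimate is always one of the SMML estimates. He obtained this from his main theorem \cite[Theorem~2]{Brand}, which states that in every \emph{regular} problem, and for every observation, some SMML estimate is also an \emph{Ideal Point} (IP) estimate.

In this paper we give a simpler proof of that theorem, with the same hypotheses and conclusion (Theorem~\ref{T:main}). We then show that the Neyman-Scott result can be had without it, in a sharper form and under both priors (Theorem~\ref{T:NS}). For completeness, the Appendix contains a short verification that the scale-free problem is regular.

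\section{Definitions}

\subsection{Notation}

We write $X$ for the observation space, $\Theta$ for the parameter space, $f(x|\theta)$ for the likelihood and $h$ for the prior, which may be improper. The marginal density and its measure are
\[
r(x)\defeq\int_\Theta h(\theta)f(x|\theta)\dd\theta,\qquad
\rho(A)\defeq\int_A r(x)\dd x.
\]
We call $\rho(A)$ the \emph{volume} of $A$. (In \cite{Brand} it is the scaled probability.) The terms ``null'' and ``almost every'' refer to $\rho$.

Our standing conventions are those of \cite{Brand}. The functions $f$ and $r$ are continuous and positive, and non-empty open sets have positive volume. The minima appearing in the definitions are assumed to be attained. The metric on $\Theta$ is one in which bounded sequences have convergent subsequences, which is how boundedness is used in the original proof.

\subsection{MML}\label{SS:mml}

Let
\[
R_\theta(x)\defeq\log\frac{r(x)}{f(x|\theta)}.
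\]
A \emph{code-book} is a measurable function $F:X\to\Theta$ with countably many values, whose \emph{regions} $F^{-1}(\theta)$ have finite volumes $V_F(\theta)$. Its excess message length is $L(F)\defeq\sum_\theta\ell_F(\theta)$, where
\[
\ell_F(\theta)\defeq\int_{F^{-1}(\theta)}\bigl(R_\theta(x)-\log V_F(\theta)\bigr)\dd\rho(x),
\]
and null regions contribute $0$. The \emph{cost} $\ell_F(\theta)$ is $V_F(\theta)$ times a Kullback-Leibler divergence, so it is well defined in $[0,\infty]$.

The \emph{SMML code-books} are the minimisers of $L$. With an improper prior, $L$ is typically infinite for every code-book. As in the proofs of \cite{Brand}, code-books are then compared by cancelling the terms that they share. Thus we take minimality in this case to mean the following property, which a minimiser of finite length has automatically.
\begin{itemize}
\item[(M)] All costs $\ell_F(\theta)$ are finite. If $S\subseteq\Theta$ is finite and a code-book $G$ has the same region as $F$ for every $\theta\notin S$, then $\sum_{S}\ell_F(\theta)\le\sum_{S}\ell_G(\theta)$.
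\end{itemize}
Our proofs apply equally to any stricter reading of minimality that ignores null sets and respects the symmetries of the problem. As in \cite{Brand}, the existence of an SMML code-book is assumed throughout.

The SMML estimator of \cite{Brand} is set-valued:
\[
\hat\theta_{\text{SMML}}(x)\defeq
\textit{closure}\,\{F(x): F\text{ is an SMML code-book}\}.
\]

\subsection{The Ideal Point}

Let $R^*_\theta\defeq\min_x R_\theta(x)$. An observation attaining this minimum is an \emph{ideal point} of $\theta$, and the IP estimator is
\[
\hat\theta_{\text{IP}}(x)\defeq\{\theta\in\Theta: R_\theta(x)=R^*_\theta\}.
\]

\section{Context and aims}

\subsection{The history of SMML's optimality conditions}

Necessary conditions for the optimality of a code-book go back to Wallace \cite[p.~156]{Wallace}. One of them is the boundary rule, which we re-prove as Lemma~\ref{L:boundary}. The device behind Lemma~\ref{L:exchange}, of varying the coding probabilities independently of the partition, is standard both there and in entropy-constrained quantisation \cite{CLG}.

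For exponential families, Wallace's conditions make each region convex in the sufficient statistic and determine its parameter value from its centroid. Dowty develops this for finite code-books in \cite{Dowty1}, and applies it in \cite{Dowty2} to linear regression, of which Neyman-Scott is a special case. Makalic and Schmidt \cite{MS} give a version for countable observation spaces. These two facts underlie our Theorem~\ref{T:NS}. We prove everything that we use, because our code-books may be infinite and our priors improper.

\subsection{The original proof}

The only earlier proof of Theorem~\ref{T:main} known to us is Brand's, which has three stages. First, it bounds the volumes of regions by estimating the entropy of a split \cite[Lemma~7]{Brand}. Second, it finds observations that are nearly ideal for their assigned parameter values \cite[Theorem~1]{Brand}. This is done by contradiction: one builds a directed graph on the regions, differentiates $L$ along its edges, shows that it has no cycles or sinks, and follows a long path. Third, it moves these observations to the given one by symmetry and takes a limit. The application to Neyman-Scott then requires a verification of regularity, including a long appendix.

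\subsection{Aims of this paper}

We keep Brand's idea of splitting a large region, and we keep his third stage. What we remove is the machinery of the first two. A suitable choice of coding weights gives the volume bound at once, with no estimate of the entropy of the split. The whole second stage is replaced by the single inequality \eqref{Eq:key}. For Neyman-Scott, a centroid supplies the exact point to be moved, so that the volume bound, the limit and the verification of regularity all become unnecessary.

\section{SMML analysis}

\subsection{Regular inference problems}

The two definitions below are those of \cite{Brand}.

\begin{defi}
An \emph{automorphism} is a pair of diffeomorphisms $U:X\to X$ and $T:\Theta\to\Theta$ satisfying $\rho(U(A))=\rho(A)$ and $\text{Prob}(U(A)|T(\theta))=\text{Prob}(A|\theta)$ for all measurable $A$ and all $\theta$.
\end{defi}

The Jacobian of $U$ cancels in the ratio $r/f$, so
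\begin{equation}\label{Eq:invariance}
R_{T(\theta)}(U(x))=R_\theta(x).
\end{equation}
The \emph{image} of a code-book $F$ is $T\circ F\circ U^{-1}$. Its regions have the same volumes and costs as those of $F$. Hence images of SMML code-books are SMML code-books.

\begin{defi}
A problem is \emph{regular} if it has the following four properties.
\begin{enumerate}
\item \emph{Observation transitivity:} automorphisms can map any observation to any other.
\item \emph{Parameter homogeneity:} $R^*_\theta$ has the same value, $R^*$, for all $\theta$.
\item \emph{Concentration:} for each $x$, the set $\{\theta:R_\theta(x)<R^*_\theta+\epsilon\}$ is bounded for some $\epsilon>0$.
\item \emph{Locality:} there are constants $V_0$ and $\gamma>1$ such that each $\theta$ has finitely many \emph{surrogates} $\theta_1,\ldots,\theta_k$ and an exceptional set $E$, with $\rho(E)\le V_0$, for which
\[
\max_i f(x|\theta_i)>\gamma k f(x|\theta)\qquad\text{for all }x\notin E.
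\]
\end{enumerate}
\end{defi}

\subsection{Relating SMML to IP}

From here on, $F$ is an arbitrary SMML code-book and $V=V_F$. The first lemma says that if we reassign observations and replace volumes by other weights, the saving is at most the total weight added.

\begin{lemma}\label{L:exchange}
Let $S$ and $G$ be as in (M), and let $A=F^{-1}(S)=G^{-1}(S)$. If $w:S\to[0,\infty)$ satisfies $w(G(x))>0$ on $A$, then
\begin{equation}\label{Eq:exchange}
\int_A\log\frac{w(G(x))f(x|G(x))}{V(F(x))f(x|F(x))}\dd\rho
\le\sum_{\theta\in S}\bigl(w(\theta)-V(\theta)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
With $V_G$ in place of $w$, the integral is $\sum_S\ell_F-\sum_S\ell_G\le0$. Replacing $V_G$ by $w$ adds $\sum V_G\log(w/V_G)$, summed over the $\theta\in S$ with $V_G(\theta)>0$. Since $\log t\le t-1$, this is at most $\sum_S(w-V_G)$. Finally, $\sum_S V_G=\rho(A)=\sum_S V$.
\end{proof}

\begin{lemma}[Wallace's boundary rule]\label{L:boundary}
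For almost every $x$,
\[
V(\theta)f(x|\theta)\le V(F(x))f(x|F(x))\qquad\text{for all }\theta.
\]
\end{lemma}

\begin{proof}
It suffices to consider the countably many pairs $\theta,\theta'$ whose regions have positive volume. Let $B$ be the set of $x\in F^{-1}(\theta')$ at which the inequality fails for $\theta$. Reassign $B$ to $\theta$, and take $S=\{\theta,\theta'\}$ and $w=V$. The integrand of \eqref{Eq:exchange} is positive on $B$ and zero elsewhere, and the right-hand side is $0$. So $B$ is null.
\end{proof}

\begin{lemma}\label{L:bounded}
In a local problem, $\sup_\theta V(\theta)<\infty$.
\end{lemma}

\begin{proof}
Let $\theta$ have a region $C$ of volume $v\ge1$. Reassign each $x\in C\setminus E$ to the first surrogate of greatest likelihood, and let $S=\{\theta,\theta_1,\ldots,\theta_k\}$. Starting from $w=V$, reset $w(\theta)$ to $1$ and then add $v/k$ to each $w(\theta_i)$. The total weight rises by $1$.

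The integrand of \eqref{Eq:exchange} is at least $\log\gamma$ on $C\setminus E$, at least $-\log v$ on $C\cap E$, and non-negative elsewhere. Hence
\[
(v-V_0)\log\gamma-V_0\log v\le1.
\]
The left-hand side tends to infinity with $v$, so $v$ is bounded in terms of $V_0$ and $\gamma$.
\end{proof}

This is all that the main theorem requires.

\begin{thm}[{\cite[Theorem~2]{Brand}}]\label{T:main}
If the problem is regular, then $\hat\theta_{\text{SMML}}(x)\cap\hat\theta_{\text{IP}}(x)\ne\emptyset$ for every $x\in X$. In particular, $\hat\theta_{\text{IP}}(x)$ is never empty.
\end{thm}

\begin{proof}
Put
\[
Q\defeq\sup_\theta V(\theta),\qquad b\defeq\essinf_{y\in X}R_{F(y)}(y).
\]
Then $R^*\le b<\infty$, and $0<Q<\infty$ by Lemma~\ref{L:bounded}. Dividing the boundary rule by $r(y)$ gives, for every $\theta$ and almost every $y$,
\begin{equation}\label{Eq:key}
V(\theta)e^{-R_\theta(y)}\le V(F(y))e^{-R_{F(y)}(y)}\le Qe^{-b}.
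\end{equation}
The leftmost term is continuous in $y$, so it is at most $Qe^{-b}$ everywhere. Its supremum over $y$ and $\theta$ is $Qe^{-R^*}$, by homogeneity. Cancelling $Q$, we get $b=R^*$.

We can therefore choose observations $y_n$ with $R_{F(y_n)}(y_n)\to R^*$. Take automorphisms $(U_n,T_n)$ with $U_n(y_n)=x$, and let $\theta_n=T_n(F(y_n))$. This is the value at $x$ of an image of $F$, so $\theta_n\in\hat\theta_{\text{SMML}}(x)$. By \eqref{Eq:invariance}, $R_{\theta_n}(x)\to R^*$, so by concentration a subsequence of the $\theta_n$ converges to some $\theta$. This $\theta$ lies in the closed set $\hat\theta_{\text{SMML}}(x)$, and $R_\theta(x)=R^*$ by continuity.
\end{proof}

The length $L$ does not see the values of a code-book on a null set, so one might suspect the conclusion of being an artefact of such values. It is not. Because $b$ is an essential infimum, the $y_n$ can be chosen outside any prescribed null set, and in particular among the points at which $F$ obeys the boundary rule.

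\subsection{Relating SMML to ML}

\begin{cor}[{\cite[Corollary~3.1]{Brand}}]\label{C:ML}
In a regular problem, $\hat\theta_{\text{SMML}}(x)$ contains an ML estimate for every $x$.
\end{cor}

\begin{proof}
The $\theta$ of Theorem~\ref{T:main} satisfies $R_\theta(x)=R^*\le R_{\theta'}(x)$ for all $\theta'$, that is, $f(x|\theta)\ge f(x|\theta')$.
\end{proof}

Together with the Appendix, this already gives Brand's Neyman-Scott result. We now give a more direct route.

Consider the Neyman-Scott problem with prior $\sigma^{-a}$, where $a\ge1$. The Wallace prior is the case $a=1$ and the scale-free prior is the case $a=N+1$. Both $x=(s,m)$ and $\theta=(\sigma,\mu)$ range over $(0,\infty)\times\mathbb{R}^N$, and
\begin{equation}\label{Eq:f}
f(x|\theta)\propto\frac{s^{N(J-1)-1}}{\sigma^{NJ}}
\exp\left(-\frac{J(Ns^2+|m-\mu|^2)}{2\sigma^2}\right).
\end{equation}
Integrating over $\mu$ and then $\sigma$ gives $r(x)\propto s^{-a}$. Hence, with $\kappa=N(J-1)+a-1>0$,
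\begin{equation}\label{Eq:R}
R_\theta(x)=\text{const}+\log\frac{\sigma^{NJ}}{s^\kappa}
+\frac{J(Ns^2+|m-\mu|^2)}{2\sigma^2}.
\end{equation}

For $\alpha>0$ and $\Delta\in\mathbb{R}^N$, let
\begin{equation}\label{Eq:affine}
\begin{split}
U(s,m)&=(\alpha s,\alpha m+\Delta),\\
T(\sigma,\mu)&=(\alpha\sigma,\alpha\mu+\Delta).
\end{split}
\end{equation}
These maps are transitive on $X$ and on $\Theta$. They satisfy $\text{Prob}(U(A)|T(\theta))=\text{Prob}(A|\theta)$ and multiply volumes by $\lambda=\alpha^{N+1-a}$. Passing from $F$ to $T\circ F\circ U^{-1}$ therefore adds $\log\lambda$ to both $R$ and $\log V$, and multiplies every cost by $\lambda$. So this image is again an SMML code-book, even when $\lambda\ne1$.

\begin{thm}\label{T:NS}
In the Neyman-Scott problem with prior $\sigma^{-a}$, $a\ge1$, every observation $(s,m)$ has a neighbourhood on which some SMML code-book takes the constant value $(\sigma,\mu)=(s,m)$.
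\end{thm}

\begin{proof}
Use the coordinates $z=(u,m)$, where $u=Ns^2+|m|^2$. In them $X$ is the open convex set $\{u>|m|^2\}$. By \eqref{Eq:f}, the log-likelihood ratio of two distinct parameter values is a non-constant affine function of $z$.

Fix a $\theta$ whose region $C$ in $F$ has volume $v>0$, and let
\[
K\defeq\{x: V(\theta)f(x|\theta)\ge V(\theta')f(x|\theta')\text{ for all }\theta'\}.
\]
This is the intersection of $X$ with countably many half-spaces, so it is convex. By Lemma~\ref{L:boundary}, almost every point of $C$ is in $K$, and almost every point of $K\setminus C$ lies on the boundary of one of these half-spaces. Thus $C$ and $K$ differ by a null set, and we may assume that $F=\theta$ throughout $K$.

By \eqref{Eq:R}, $|z|\le c_1R_\theta(x)+c_2$ for some positive constants $c_1,c_2$. As $\ell_F(\theta)$ is finite, the centroid $\bar z=v^{-1}\int_K z\dd\rho$ exists. It is an interior point of $K$. Otherwise, some non-constant affine function would vanish at $\bar z$ and be non-negative on $K$, and its integral over $K$ would be both zero and positive.

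Let $\bar x$ be the observation with coordinates $\bar z$, and let $\bar\theta$ be its ML estimate. Suppose $\bar\theta\ne\theta$. Reassign all of $C$ to $\bar\theta$, with $w(\theta)=0$ and $w(\bar\theta)=V(\bar\theta)+v$. Then Lemma~\ref{L:exchange} gives
\[
0\ge\int_C\log\frac{f(x|\bar\theta)}{f(x|\theta)}\dd\rho
=v\log\frac{f(\bar x|\bar\theta)}{f(\bar x|\theta)}>0,
\]
where the equality holds because the integrand is affine. So $\theta=\bar\theta$. In other words, if $\bar x=(\bar s,\bar m)$, then $F$ takes the value $(\sigma,\mu)=(\bar s,\bar m)$ on a neighbourhood of $\bar x$.

Now choose the maps \eqref{Eq:affine} so that $U(\bar s,\bar m)=(s,m)$. Then also $T(\bar s,\bar m)=(s,m)$, and $T\circ F\circ U^{-1}$ is the required code-book.
\end{proof}

\begin{cor}\label{C:NS}
Under both the scale-free prior and the Wallace prior, $(s,m)\in\hat\theta_{\text{SMML}}(s,m)$ for all $N$, $J$ and $(s,m)$. Hence SMML is not consistent for the Neyman-Scott problem.
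\end{cor}

\begin{proof}
Apply Theorem~\ref{T:NS} with $a=N+1$ or $a=1$, and recall that $s^2\to\frac{J-1}{J}\sigma^2$ almost surely.
\end{proof}

The scale-free case is \cite[Corollary~2.1]{Brand}, and inconsistency is meant in the same sense as there: the \emph{set} of SMML estimates of $\sigma^2$ does not shrink to the true value. The code-book supplied by Theorem~\ref{T:NS} depends on the observation, and we make no claim about a sequence of code-books fixed before the data are seen.

\appendix[Proof that scale-free Neyman-Scott is regular]

Neither theorem depends on this appendix. Its purpose is to show that the scale-free problem also falls under Theorem~\ref{T:main}. We give $\Theta$ the Euclidean metric in the coordinates $(\log\sigma,\mu)$.

\begin{lemma}[{\cite{Brand}}]
The Neyman-Scott problem with $a=N+1$ is regular.
\end{lemma}

\begin{proof}
Here $\lambda=1$, so the maps \eqref{Eq:affine} are automorphisms, which gives transitivity. Also $\kappa=NJ$, so with $t=s^2/\sigma^2$,
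\[
R_\theta(x)=R^*+\frac{NJ}{2}(t-1-\log t)+\frac{J|m-\mu|^2}{2\sigma^2}
\]
for a constant $R^*$. The last two terms are non-negative and vanish at $(s,m)=(\sigma,\mu)$, which gives homogeneity. For fixed $x$, an upper bound on them bounds first $|\log\sigma|$ and then $|\mu|$, which gives concentration.

Automorphisms preserve volumes and likelihood ratios, so it suffices to check locality at $\theta=(1,0)$. We use a pared-down version of the surrogates of \cite[Appendix~B]{Brand}. For a large integer $c$, take $(2,0)$ and all $(c^{-2},\mu)$ with $\mu\in c^{-2}\mathbb{Z}^N\cap[-c,c]^N$. Their number is $k=(2c^3+1)^N+1$. Let $u=Ns^2+|m|^2$.

If $u>c^2$, then by \eqref{Eq:f}
\[
\frac{f(x|2,0)}{f(x|1,0)}=2^{-NJ}e^{3Ju/8}>2^{-NJ}e^{3Jc^2/8}.
\]
If $u\le c^2$ and $s<c^{-2}$, some grid point $\mu$ has $|m-\mu|^2\le Nc^{-4}$, and then
\[
\frac{f(x|c^{-2},\mu)}{f(x|1,0)}\ge c^{2NJ}e^{-NJ}.
\]
Since $2NJ>3N$, both lower bounds exceed $2k$ when $c$ is large. The remaining observations form the compact set $E=\{u\le c^2,\ s\ge c^{-2}\}$. Locality therefore holds with $\gamma=2$ and $V_0=\rho(E)$.
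\end{proof}

\end{document}
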